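# A COIN-TOSSING APPROACH TO THE KOLMOGOROV-SMIRNOV THEOREMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** The theorems of Kolmogorov¹ and Smirnov² concern independent observations from a continuous distribution. They give the limit law of the greatest distance between an empirical distribution function and the true one, or between two empirical ones. Feller³ proved both by means of generating functions and Laplace transforms. Doob⁴ explained them by replacing the empirical process with a Gaussian process, and Donsker⁵ justified the replacement. This route, now the usual one, requires a functional limit theorem followed by a calculation for Brownian motion. Marckert's simplified treatment⁶ still starts from the functional limit theorem for random walks. For two samples of equal size Gnedenko and Korolyuk⁷ found a very short proof by repeated reflection of a symmetric random walk, and Lutsenko, Marinich and Matsak⁸ have based a further proof of Kolmogorov's theorem on that approach. When the sizes differ, the walk is not symmetric and reflection is no longer exact.

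We show that one elementary inequality repairs the reflection argument in all cases. Two binomial probabilities on opposite sides of the mean, each at a distance within 1 of $d\ge2$, differ by $O(d^{-3/2})$, *whatever the number of trials and whatever the probability of success*. Because the number of trials does not matter, nothing need be known about when the walk reaches a barrier. Because the probability of success does not matter, the ratio of the sample sizes is unrestricted, and the one-sample theorem follows from the two-sample theorem. Because the bound is summable in $d$, all the reflections can be made at once.

The closest earlier work is that of Ford,⁹ who, acknowledging a suggestion of Nevzorov, used approximate reflection at a single barrier for walks with a fixed step distribution. He obtains sharp error terms, using local limit estimates and bounds on the first passage distribution. The idea of approximate reflection is thus not new here, nor are the alternating system of images and the reduction to a conditioned walk. What is added is the uniform inequality and the short proof that it permits.

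Sections 3 and 4 contain the whole proof. They give the one-sided, two-sided and joint limit laws, for one sample and for two. The only probability theorems quoted are Chebyshev's inequality and, in passing to one sample, the Glivenko-Cantelli theorem. No limiting process, tightness argument or transform is used, nor the central limit theorem or Stirling's formula. Section 5 is an independent supplement on Doob's formula for Brownian motion.

> ¹ A. N. Kolmogorov, *Giorn. Ist. Ital. Attuari*, Vol. 4 (1933), pp. 83–91.
>
> ² N. V. Smirnov, *Mat. Sbornik*, N.S., Vol. 6 (1939), pp. 3–26; *Bull. Math. Univ. Moscou*, Vol. 2 (1939), fasc. 2.
>
> ³ W. Feller, *Ann. Math. Statist.*, Vol. 19 (1948), pp. 177–189.
>
> ⁴ J. L. Doob, *Ann. Math. Statist.*, Vol. 20 (1949), pp. 393–403.
>
> ⁵ M. D. Donsker, *Ann. Math. Statist.*, Vol. 23 (1952), pp. 277–281.
>
> ⁶ J.-F. Marckert, *Electron. J. Statist.*, Vol. 2 (2008), pp. 118–126.
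>
> ⁷ B. V. Gnedenko and V. S. Korolyuk, *Dokl. Akad. Nauk SSSR*, Vol. 80 (1951), pp. 525–528. Repeated reflection of a symmetric walk goes back at least to Bachelier.
>
> ⁸ E. O. Lutsenko, O. V. Marinich and I. K. Matsak, *Theory Probab. Math. Statist.*, Vol. 78 (2009), pp. 133–146.
>
> ⁹ K. Ford, *Sharp probability estimates for generalized Smirnov statistics*, *Monatsh. Math.*, Vol. 153 (2008), pp. 205–216 (arXiv:math/0609224); *Sharp probability estimates for random walks with barriers*, arXiv:math/0610450. Lemma 4.2(i) of the first paper is an analogue, for gamma densities, of the ratio estimate in our proof of (c), with the same threshold exponent 3/2. For reflection of asymmetric walks see also D. Denisov and V. Wachtel, arXiv:2602.18081.

**2. The problem.** Take two independent samples, of sizes $m$ and $n$, each consisting of independent observations with the same continuous distribution function $F$. Call their empirical distribution functions $F_m$ and $G_n$, and put

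$$
\begin{aligned}
D_m^+&=\sup(F_m-F), & D_m^-&=\sup(F-F_m), & D_m&=\max(D_m^+,D_m^-),\\
D_{mn}^+&=\sup(F_m-G_n), & D_{mn}^-&=\sup(G_n-F_m), & D_{mn}&=\max(D_{mn}^+,D_{mn}^-).
\end{aligned}
$$

Let $N=mn/(m+n)$. Since $N\ge\frac12\min(m,n)$, it tends to infinity whenever both $m$ and $n$ do. We shall show that the pairs $N^{1/2}(D_{mn}^-,D_{mn}^+)$ and $m^{1/2}(D_m^-,D_m^+)$ have the same limiting distribution function,

$$
K(\alpha,\beta)=\sum_{k=-\infty}^{\infty}\left\{e^{-2k^2(\alpha+\beta)^2}-e^{-2[\beta+k(\alpha+\beta)]^2}\right\},\qquad \alpha,\beta>0. \tag{2.1}
$$

For $k\neq0$ both exponentials are at most $e^{-2k^2\alpha^2}$. Hence $K$ is continuous, and

$$
K(\alpha,\beta)\to1-e^{-2\beta^2},\qquad K(\alpha,\alpha)\to1\qquad(\alpha\to\infty). \tag{2.2}
$$

Replacing $k$ by $-k-1$ in the second exponential shows that $K$ is symmetric.

**3. Derivation of the Smirnov and Kolmogorov theorems.** Toss a coin with probability $p$ of heads, where $0<p<1$ and $q=1-p$. Let $S_s$ be the number of heads in the first $s\ge 0$ tosses, minus $sp$. Its mean is $0$ and its variance is $v=spq$. Write

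$$f_s(y)=\Pr\{S_s=y\},$$

where the argument always belongs to the lattice $\mathbb Z-sp$. We use three properties of $f_s$, which are derived in section 4 from the ratio of consecutive binomial terms. The constants implied in them are absolute.

(a) *On each of the sets $y\ge0$ and $y\le0$, $f_s(y)$ is a non-increasing function of $|y|$, and*

$$f_s(y)\le 8v/|y|^3,\qquad y\ne0. \tag{3.1}$$

(b) *If $0<Y\le v/2$ and $|y|,|y'|\le Y$, then*

$$\log\frac{f_s(y)}{f_s(y')}=\frac{y'^2-y^2}{2v}+O\!\left(\frac Yv+\frac{Y^3}{v^2}\right). \tag{3.2}$$

(c) *If $u\in\mathbb Z-sp$, $|u|\le1$, and $d\ge2$ is an integer, then*

$$f_s(u+d)-f_s(u-d)=O(d^{-3/2}). \tag{3.3}$$

Fix $\alpha,\beta>0$. In the rest of this section implied constants may depend on these two numbers, but on nothing else. Take $T=m+n$ and $p=m/T$, so that $S_T$ is integer valued and has variance $Tpq=N$.

Arrange the $T$ observations in increasing order, ties having probability zero, and call those of the first sample heads. All arrangements of the $m$ heads are equally likely, just as in $T$ tosses conditioned on $S_T=0$. If there are $i$ heads among the $j$ smallest observations, the value of $N(F_m-G_n)$ at the $j$th is

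$$N\left(\frac im-\frac{j-i}n\right)=i-jp .$$

Therefore, if $I$ is the event that $-\alpha N^{1/2}<S_j<\beta N^{1/2}$ for all $j\le T$,

$$P_{mn}:=\Pr\{N^{1/2}D_{mn}^-<\alpha,\ N^{1/2}D_{mn}^+<\beta\}=\frac{\Pr\{I,\ S_T=0\}}{f_T(0)}. \tag{3.4}$$

Let $a=\lceil\alpha N^{1/2}\rceil$ and $b=\lceil\beta N^{1/2}\rceil$, and suppose $N\ge1$ so large that $a,b\ge2$. For integers $z$ define

$$
w(z)=\begin{cases}\ \ 1,& z\equiv0\pmod{2(a+b)},\\ -1,& z\equiv2b\pmod{2(a+b)},\\ \ \ 0,&\text{otherwise.}\end{cases}
$$

The points at which $w\neq0$ are $\ldots,-2a,\ 0,\ 2b,\ 2b+2a,\ldots$, with gaps alternately $2a$ and $2b$. If $c=b$ or $c=-a$, the reflection $z\mapsto 2c-z$ exchanges the two residue classes, so that $w(c-d)=-w(c+d)$. On $I$ we have $-a<S_T<b$, so there $w(S_T)$ is the indicator of $S_T=0$. Thus

$$E\{w(S_T)\}=\Pr\{I,\ S_T=0\}+E\{w(S_T);\ I\text{ fails}\}. \tag{3.5}$$

To estimate the last term, condition on the tosses up to the first time $j\le T$ at which the walk leaves the interval, and let $s=T-j$. The steps have length less than 1, so $S_j=c-u$, where $c$ is $b$ or $-a$ and $|u|<1$. Since $Tp$ is an integer, $u\in\mathbb Z+jp=\mathbb Z-sp$. The walk ends at $c+d$ exactly when its remaining $s$ steps add up to $u+d$. The conditional expectation of $w(S_T)$ is therefore

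$$\sum_{d=-\infty}^{\infty}w(c+d)f_s(u+d)=\sum_{d=1}^\infty w(c+d)\,[f_s(u+d)-f_s(u-d)].$$

As $c$ is the midpoint of a gap, the $k$th positive $d$ for which $w(c+d)\ne0$ is at least $k\min(a,b)$. By (c) the sum is

$$O\Big(\min(a,b)^{-3/2}\sum_{k\ge1}k^{-3/2}\Big)=O(N^{-3/4}),$$

regardless of when or where the walk left the interval. The last term of (3.5) is consequently $O(N^{-3/4})$.

By (a), $f_T(0)$ is the largest value of $f_T$. By Chebyshev's inequality the integers $z$ with $|z|<2N^{1/2}$, of which there are at most $5N^{1/2}$, carry probability at least $3/4$. Hence

$$f_T(0)\ge \tfrac17N^{-1/2}. \tag{3.6}$$

Dividing (3.5) by $f_T(0)$, we obtain

$$P_{mn}=\sum_{k=-\infty}^\infty\left\{\frac{f_T(2k(a+b))}{f_T(0)}-\frac{f_T(2b+2k(a+b))}{f_T(0)}\right\}+O(N^{-1/4}). \tag{3.7}$$

Now let $N\to\infty$. If $z/N^{1/2}\to\xi$, then (b), with $y=z$, $y'=0$ and $Y=|z|+1$, gives $f_T(z)/f_T(0)\to e^{-\xi^2/2}$. So each term of (3.7) tends to the corresponding term of (2.1). For $k\ne0$ both arguments in the numerators have absolute value at least $2|k|\alpha N^{1/2}$, so by (3.1) and (3.6) both ratios are at most $7/(\alpha|k|)^3$. We may therefore pass to the limit term by term, and we have proved the first assertion of the following theorem.

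THEOREM (Smirnov). *Let $F$ be continuous, let $\alpha,\beta,\lambda>0$, and let $m,n\to\infty$ in any manner. Then*

$$\Pr\{N^{1/2}D_{mn}^-<\alpha,\ N^{1/2}D_{mn}^+<\beta\}\to K(\alpha,\beta), \tag{3.8}$$

$$\Pr\{N^{1/2}D_{mn}\ge\lambda\}\to2\sum_{k=1}^\infty(-1)^{k+1}e^{-2k^2\lambda^2}, \tag{3.9}$$

$$\Pr\{N^{1/2}D_{mn}^{\pm}\ge\lambda\}\to e^{-2\lambda^2}. \tag{3.10}$$

The other two assertions follow from the first. For (3.9), observe that $K(\lambda,\lambda)=\sum_{-\infty}^{\infty}(-1)^ke^{-2k^2\lambda^2}$. For (3.10), deleting the condition on $D_{mn}^-$ changes the probability in (3.8) by at most $\Pr\{N^{1/2}D_{mn}\ge\alpha\}$, which tends to $1-K(\alpha,\alpha)$. Letting $\alpha\to\infty$ and using (2.2) gives the result for $D_{mn}^+$. Since $K$ is symmetric, the same argument applies to $D_{mn}^-$.

No condition has been placed on $m/n$. We are thus free to make the second sample so large that it stands in for the true distribution.

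THEOREM (Kolmogorov). *Let $F$ be continuous, let $\alpha,\beta,\lambda>0$, and let $m\to\infty$. Then*

$$\Pr\{m^{1/2}D_m^-<\alpha,\ m^{1/2}D_m^+<\beta\}\to K(\alpha,\beta), \tag{3.11}$$

$$\Pr\{m^{1/2}D_m\ge\lambda\}\to2\sum_{k=1}^\infty(-1)^{k+1}e^{-2k^2\lambda^2}, \tag{3.12}$$

$$\Pr\{m^{1/2}D_m^{\pm}\ge\lambda\}\to e^{-2\lambda^2}. \tag{3.13}$$

The Glivenko-Cantelli theorem states that $\sup|G_n-F|\to0$ with probability 1. For each $m$ we can therefore choose $n\ge m^2$ so that $\sup|G_n-F|\le1/m$ with probability at least $1-1/m$. On this event $m^{1/2}|D_m^\pm-D_{mn}^\pm|\le m^{-1/2}$. Moreover $N/m\to1$. By (3.8), the upper and lower limits of the probability in (3.11) lie between $K(\alpha-\epsilon,\beta-\epsilon)$ and $K(\alpha+\epsilon,\beta+\epsilon)$ for every small $\epsilon>0$. Continuity of $K$ gives (3.11), from which (3.12) and (3.13) follow as before.

## APPENDIX

**4. The binomial distribution.** We prove (a), (b) and (c), writing $f$ for $f_s$. If $s=0$, then (a) and (c) are trivial and (b) is vacuous, so let $s\ge1$. With $i=y+sp$, the identity $i\binom si=(s-i+1)\binom s{i-1}$ gives, at every lattice point $y$,

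$$(v+qy)\,f(y)=\big(v-p(y-1)\big)\,f(y-1). \tag{4.1}$$

To prove (a), note that the left coefficient in (4.1) minus the right one is $y-p$. If $y\ge1$, the left coefficient is positive and is the larger, so $f(y)\le f(y-1)$. If $y\le0$, the right coefficient is positive and is the larger, so $f(y-1)\le f(y)$. This is the asserted monotonicity. There are at least $|y|/2$ lattice points $z$ between $y/2$ and $y$ inclusive, and at each of them $z^2\ge y^2/4$ and $f(z)\ge f(y)$. Hence

$$v=\sum_z z^2f(z)\ge\frac{|y|}2\cdot\frac{y^2}4\,f(y),$$

which is (3.1).

To prove (b), note that $f>0$ at the lattice points of $[-Y,Y]$, because $Y\le v\le\min(sp,sq)$. If $z-1$ and $z$ are two such points, then (4.1) and the estimate $\log(1+x)=x+O(x^2)$ for $|x|\le\frac12$ give

$$
\log\frac{f(z)}{f(z-1)}=\log\Big(1-\frac{p(z-1)}v\Big)-\log\Big(1+\frac{qz}v\Big)
=\frac{(z-1)^2-z^2}{2v}+O\Big(\frac1v+\frac{Y^2}{v^2}\Big).
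$$

Adding these equations over the at most $2Y$ steps between $y'$ and $y$ yields (3.2).

To prove (c), note that $|u\pm d|\ge d/2$, so that by (a)

$$f(u\pm d)\le64v/d^3. \tag{4.2}$$

If $v\le4d^{3/2}$, this already gives (3.3). If $v>4d^{3/2}$, then (b) applies with $Y=2d$, and

$$\log\frac{f(u+d)}{f(u-d)}=-\frac{2ud}v+O\Big(\frac dv+\frac{d^3}{v^2}\Big)=O\Big(\frac{d^{3/2}}v\Big). \tag{4.3}$$

For positive numbers, $|x-x'|\le\max(x,x')\,|\log(x/x')|$. The difference in (3.3) is thus at most the product of the bounds (4.2) and (4.3). In this product $v$ cancels, leaving $O(d^{-3/2})$. The proof of both theorems is now complete.

**5. Brownian motion between two lines.** Doob evaluated his limits through a formula for standard Brownian motion $\zeta(t)$, equation (4.3) of his paper. We have not needed it, but it too follows from an alternating sum that cancels at the barriers. We include the verification for completeness. The method, that of summing exponential martingales, is standard,¹⁰ and no novelty is claimed for it.

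In this section $a,b,\alpha,\beta$ are arbitrary positive numbers, $A=a+\alpha$ and $B=b+\beta$. In complementary form the formula reads

$$
\Pr\{-\alpha t-\beta<\zeta(t)<at+b\text{ for all }t\ge0\}
=\sum_{k=-\infty}^\infty\left\{e^{-2k^2AB-2k(a\beta-\alpha b)}-e^{-2(a+kA)(b+kB)}\right\}. \tag{5.1}
$$

(If a slope is zero the probability is zero, by recurrence.) Hold the slopes fixed, call the series $Q(b,\beta)$, and consider

$$M(t)=Q\big(b+at-\zeta(t),\ \beta+\alpha t+\zeta(t)\big),$$

stopped when $\zeta$ first meets either line. Each exponential in $M$ is a constant multiple of the martingale $e^{\theta\zeta(t)-\theta^2t/2}$, with $\theta=-2kA$ for the first and $\theta=2(a+kA)$ for the second. Up to the stopping time the arguments of $Q$ are non-negative and have sum at least $B$. The exponentials are then at most $1$, and for $k\neq 0$ at most $e^{-2(|k|-1)^2AB}$. Thus $M$ is a bounded martingale.

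When the first argument of $Q$ vanishes, the two exponentials of index $k$ cancel. When the second vanishes, the first exponential of index $k$ cancels the second of index $k-1$. So $M$ ends at $0$ if a line is met. If neither is met, then $M(t)\to1$ almost surely, because $\zeta(t)/t\to0$ and the only exponential with $\theta=0$ is the constant $1$. Taking expectations proves (5.1).

For $\alpha=\beta=\lambda_1$ and $a=b=\lambda_2$ the series is $K(\lambda_1,\lambda_2)$. By Doob's change of variable, this is the probability that the Brownian bridge $(1-t)\zeta(t/(1-t))$ stays between $-\lambda_1$ and $\lambda_2$, in agreement with the limits found in section 3.

> ¹⁰ See H. Robbins and D. Siegmund, *Ann. Math. Statist.*, Vol. 41 (1970), pp. 1410–1429, and H. R. Lerche, *Boundary Crossing of Brownian Motion*, Springer, 1986.
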